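# DUELING FOR WINS: poly(d)·T^{3/4} WIN-PROBABILITY REGRET IS OPTIMAL FOR ADVERSARIAL LOGISTIC PREFERENCES WITH POLYLOGARITHMIC BATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Systems trained from human preferences are commonly judged by how often their outputs win a comparison. We study this objective for logistic preferences with linear utilities that an oblivious adversary changes in every round. Actions and utility vectors lie in the $d$-dimensional unit ball. The paper *Dueling in the Dark* states $\sqrt T$ bounds for a linearized regret in this model, with a speed-up of at most $\sqrt B$ from batches of $B$ duels. We show that no algorithm attains such rates for the win-probability regret itself.

If $B$ is polylogarithmic in $T$, every bound $\mathrm{poly}(d)\,T^\alpha$ valid for all $d$ and $T$ has $\alpha\ge3/4$. Once $B\ge C\log T$, regret $\tilde O((dT)^{3/4})$ is achievable, so this exponent is exact. Batches of size $d^\beta$ with $\beta<1$ still force $\alpha\ge(3-2\beta)/(4-2\beta)>1/2$, whereas $B\ge Cd\log^2T$ gives $\tilde O(\sqrt{dT})$. On convex decision sets, two duels per round give $\tilde O(d^{3/5}T^{4/5})$. The lower bounds also hold for top-$m$ rankings of arbitrarily long lists, with $m$ in place of $B$. The upper bounds are information-theoretic and carry no running-time guarantee.

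## 1 INTRODUCTION

In learning from human feedback, successive comparisons often come from different people. A natural model gives round $t$ its own utility vector $\theta_t$, under which $x$ beats $y$ with probability $\sigma(\theta_t^\top(x-y))$. The learner would like no fixed action to beat its own actions much more than half of the time. How much feedback must it collect from each person?

*Dueling in the Dark* (Anonymous; henceforth DitD) takes this win-probability regret as its Objective I. It then analyzes a linearized regret. Up to factors that depend on a barrier function, it states the rate $\tilde O(d\sqrt{T/\min\{B,d\}})$ for batches of $B$ duels, and the analogous rate for top-$m$ rankings. For fixed $\theta_t$ the two regrets are comparable. For changing $\theta_t$ they are not, and we ask how much of these rates any algorithm can retain for Objective I.

**Limitations of Existing Bounds.** For a fixed utility vector, the known upper and lower bounds have the form $\mathrm{poly}(d)\sqrt T$ up to logarithms (Saha, 2021; Li et al., 2024). For changing preferences over $K$ actions, win-probability regret of order $\sqrt{KT}$ is achievable up to logarithms (Dudík et al., 2015; Saha & Gaillard, 2022). On a net of the ball this is exponential in $d$. Lu et al. (2026) allow adversarial convex losses but measure regret in the losses, so their $T^{3/4}$ upper bound concerns a different quantity. Gölz et al. (2025) and Aiyer & Shao (2026) study heterogeneous Bradley–Terry populations, with average utility as the target. We know of no earlier lower bound that excludes $\mathrm{poly}(d)\sqrt T$ win-probability regret for batches or rankings. Apart from the linearization discussed in Rem. 1, we also know of no upper bound that is polynomial in $d$ and sublinear in $T$.

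### 1.1 Contributions

For a batch size $B=B(d,T)$, the *regret exponent* is the infimum of those $\alpha$ for which the minimax regret on the unit ball is $\tilde O(d^AT^\alpha)$ for some constant $A$, uniformly in $d$ and $T$. Uniformity matters: in our hard instances, $d$ is a small power of $T$.

**Key Contribution.** We prove a lower bound (Thm. 1) and an upper bound (Thm. 3) that determine the exponent in the second row below.

| Batch size | Regret exponent |
|---|---|
| $2\le B<C\log T$ | between $3/4$ and $4/5$ |
| $C\log T\le B=\tilde O(1)$ | **exactly $3/4$** |
| $C\log T\le B=\tilde O(d^\beta)$, $0<\beta<1$ | between $\frac{3-2\beta}{4-2\beta}$ and $3/4$ |
| $B\ge Cd\log^2T$ | at most $1/2$ |

**Additional Contributions.**

1. The last two rows place the batch size needed for $\tilde O(\mathrm{poly}(d)\sqrt T)$ regret at the first power of $d$.
2. For decision sets of polynomial size, we determine the powers of both $d$ and $T$ at the horizons $T=d^{4j+2}$ (Cor. 4).
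3. We extend the results to ranking feedback (Thm. 5).

**Origins of the Techniques.** Hiding a direction by matching Gaussian moments follows Diakonikolas et al. (2017). Links that are flat at the origin give the ridge-bandit lower bounds of Huang et al. (2021) and Rajaraman et al. (2023). Our difficulty is that several answers from one person expose the even moments of the population, and these cannot cancel. The upper bound exploits the same positivity. That idea is inspired by the implicit moment methods of Liu & Li (2022) and Diakonikolas & Kane (2024), which learn mixtures from i.i.d. data. We turn our estimators into learners by the information-theoretic method of Russo & Van Roy (2016) and Bubeck et al. (2015).

## 2 Problem Setup

**Notation.** Let $\mathcal B_d$ be the Euclidean unit ball, $\sigma(a)=(1+e^{-a})^{-1}$, and
$$h(a)=\sigma(a)-\tfrac12=\tfrac12\tanh(a/2).$$
Throughout, $T\ge2$, and $\tilde O$ hides constants and powers of $\log T$. The letter $C$ denotes absolute constants. The positive constants $c_j,C_j$ depend only on $j$. All of them may change from line to line.

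### 2.1 Problem: Adversarial Batched `Logit-DB`

The decision set $\mathcal D\subseteq\mathcal B_d$ is compact. The adversary fixes $\theta_1,\dots,\theta_T\in\mathcal B_d$ in advance. In round $t$ the learner selects $B$ pairs, which form a list $S_t$ of $2B$ points of $\mathcal D$, with repetitions allowed. Independently for each pair $(x,y)$, it is told that $x$ wins with probability $\sigma(\theta_t^\top(x-y))$ and that $y$ wins otherwise.

**Regret Objective.** Define
$$\mathrm{Reg}_T(x)=\sum_{t=1}^T\frac1{|S_t|}\sum_{y\in S_t}h\big(\theta_t^\top(x-y)\big),\qquad x^*\in\arg\max_{x\in\mathcal D}\sum_{t=1}^T\theta_t^\top x,$$
$$\mathfrak R(\mathcal D,B,T)=\inf_{\text{learners}}\ \sup_{\theta_1,\dots,\theta_T}\mathbb E\,\mathrm{Reg}_T(x^*).$$
For $B=1$ this is Objective I of DitD. For larger $B$ we average over the batch, as DitD does for its linearized regret.

**Remark 1.** The linearized regret replaces $h(a)$ by $a$. Remark 1 of DitD relates the two through $h(a)\le a$, which holds only for $a\ge0$. Since $x^*$ is best only in total, $\theta_t^\top(x^*-y)$ can be negative. Our lower bounds concern the win-probability regret and do not contradict bounds on the linearized one.

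### 2.2 Problem: Adversarial Top-$m$ Ranking Feedback

Fix $k>m\ge1$. The learner selects a list $S_t$ of at most $k$ points, again with repetitions allowed. It sees the first $\min\{m,|S_t|\}$ entries of a Plackett–Luce ranking. That is, entries are drawn without replacement with probabilities proportional to $e^{\theta_t^\top x}$. The regret is defined as above.

## 3 Batched Feedback: Lower Bound for the `Logit-DB` Problem

**Instance description.** Start from a Gaussian population of utility vectors with variance of order $1/d$ per coordinate. Add a minority of mass $\epsilon$ with strong opinions about a hidden direction $u$. We arrange that $u$ beats a typical action by a margin of order $\epsilon$, although all odd moments up to order $2j+1$ vanish.

The minority raises the even moments along $u$. We compensate by reweighting the Gaussian majority, whose $2j$-th moment is of order $d^{-j}$. This is possible for $\epsilon\lesssim d^{-j}$. The first unmatched moment then has order $2j+2$, and one round reveals information of order at most $\epsilon^2(B/d)^{2j+2}$. For small $B$ and $\epsilon\approx d^{-j}$ this is about $\epsilon^4/d^2$, which explains the exponent $3/4$.

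**Theorem 1 (Regret Lower Bound).** *For every integer $j\ge0$ and all $d\ge\max\{B,\log T\}$,*
$$\mathfrak R(\mathcal B_d,B,T)\ \ge\ c_j\min\Big\{\frac T{d^{\,j}},\ \Big(\frac dB\Big)^{j+1}\sqrt T\Big\}-C_j\sqrt T .$$
*The same bound holds for some decision set $\mathcal D\subseteq\mathcal B_d$ with at most $C(BT)^3$ points.*

**Corollary 2 (Lower Bound on the Exponent).** *If $B=\tilde O(d^\beta)$ with $0\le\beta<1$, the regret exponent is at least $(3-2\beta)/(4-2\beta)$.*

Both proofs are in App. A.

**Remark 2 (A Single Duel).** For $B=1$ the even moments are invisible and need no compensation. The familiar ridge-bandit argument then gives exponent $1$. We record it in App. A.4 for comparison with Thm. 3(ii).

## 4 Batched Feedback: Upper Bounds for the `Logit-DB` Problem

**Algorithm description.** The function $h$ is a positive combination of rescalings of $\mathrm{Im}\,R$, where
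$$R(a)=\frac1{1-\mathrm ia/\pi}.$$
Kernel ridge regression gives an approximation $v$ of $R$ with mean squared error $O(1/N)$, and $v$ can be estimated with variance $O(N)$. However, the error is small only on average over the learner's own actions. It can be large at the comparator.

The residual $1-(1-\mathrm ia/\pi)v$ measures this error at every action, and it is a polynomial in quantities that we can estimate. We apply one Newton step to $v$ and add the squared modulus of the residual. The result bounds $\mathrm{Im}\,R$ from above everywhere, has average slack $O(1/N)$, and can be estimated with variance $\tilde O(d^2N^2)$. Balancing $T/N$ against $dN\sqrt T$ gives $T^{3/4}$.

**Theorem 3 (Regret Upper Bounds).** *Let $\mathcal D\subseteq\mathcal B_d$ be compact and $H=\min\{d,1+\log|\mathcal D|\}$. In each case below, some learner bounds $\mathbb E\,\mathrm{Reg}_T(x)$ as stated, for every utility sequence and every $x\in\mathcal D$.*

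*(i) If $B\ge C\log T$, the bound is $\tilde O\big((d^2H)^{1/4}T^{3/4}\big)$, and hence $\tilde O((dT)^{3/4})$.*

*(ii) If $B\ge2$ and $\mathcal D$ is convex, the bound is $\tilde O(d^{3/5}T^{4/5})$.*

*(iii) If $B\ge Cd\log^2T$, the bound is $\tilde O(\sqrt{dT})$.*

The proof is in App. B. Part (iii) is the rate that DitD states for its linearized regret when $B\ge d$.

**Corollary 4 (Optimality of Thm. 1).** *Let $C\log T\le B=\tilde O(1)$. Then the regret exponent is $3/4$. Moreover, for fixed $j\ge0$, $T=d^{4j+2}$ and $d\to\infty$,*
$$\sup_{\mathcal D\subseteq\mathcal B_d,\ |\mathcal D|\le T^4}\mathfrak R(\mathcal D,B,T)=\tilde\Theta\big(\sqrt d\;T^{3/4}\big),$$
*where the hidden factors may depend on $j$.*

*Proof.* The first claim combines Cor. 2 at $\beta=0$ with Thm. 3(i). For the second, Thm. 1 gives $\tilde\Omega(d^{3j+2})=\tilde\Omega(\sqrt d\,T^{3/4})$, and Thm. 3(i) applies with $H=O(\log T)$. □

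## 5 Ranking Feedback: Bounds for Top-$m$ Rankings

**Theorem 5.** *Under top-$m$ feedback with any $k>m$, the unit-ball bound of Thm. 1 and Cor. 2 hold with $B=m$, and Thm. 3 holds with $B=\lfloor(m+1)/2\rfloor$.*

*Proof.* A top-$m$ ranking consists of at most $m$ successive logit choices. App. A proves the lower bound for all feedback of that form.

For the upper bounds, list the $2B\le m+1$ points of a batch, so that the full ranking is revealed. A Plackett–Luce ranking can be generated by sorting the utilities after adding independent Gumbel variables. The orders within the $B$ disjoint pairs are therefore independent logistic duels. □

In particular, longer lists cannot restore $\mathrm{poly}(d)\sqrt T$ regret while $m=\tilde O(d^\beta)$ with $\beta<1$.

## 6 Conclusion

For win-probability regret, the amount of feedback per round changes the power of $T$ that is achievable with polynomial dependence on $d$. The exponent is $3/4$ for polylogarithmic batches of size at least $C\log T$. Square-root regret requires batches nearly linear in $d$, and $Cd\log^2T$ duels suffice.

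**Future Work.** We have not determined the exponent for constant $B\ge2$, or for $B=d^\beta$ with $0<\beta<1$. On the whole ball, a factor $d^{1/4}$ separates our bounds at the horizons of Cor. 4. Our learners come from a minimax argument, and efficient versions remain open.

## References

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Dueling in the dark: An efficient and optimal mirror descent approach for online convex optimization with adversarial preferences. Manuscript under review.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

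M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? 2025.

B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

X. Li, H. Zhao, and Q. Gu. Feel-good Thompson sampling for contextual dueling bandits. arXiv:2404.06013, 2024.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

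N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.

# SUPPLEMENTARY

## A Appendix for Sec. 3

### A.1 The Hard Population

Put $q=2j+2$ and $\ell=q+1$. The odd Taylor coefficients of $\tanh$ are nonzero, so $h^{(\ell)}(0)$ has a sign $\varsigma\in\{\pm1\}$. Since $h^{(\ell+1)}$ is bounded on $\mathbb R$, we can fix $s_0\in(0,1/100]$, depending only on $j$, such that
$$\varsigma\,\mathbb E_{G\sim N(0,1)}h^{(\ell)}(a+bG)\ge\tfrac12|h^{(\ell)}(0)|\quad\text{whenever }|a|,|b|\le2s_0.\tag{1}$$

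Let $\lambda$ be the law of $\varsigma(-1)^I(1-2I/\ell)s_0$, where $I\sim\mathrm{Bin}(\ell,1/2)$. For a smooth odd function $f$, the mean value theorem for finite differences gives some $|\xi|\le s_0$ with
$$\int f\,d\lambda=\varsigma2^{-\ell}\sum_{i=0}^\ell(-1)^i\binom\ell i f\big((1-2i/\ell)s_0\big)=\varsigma(s_0/\ell)^\ell f^{(\ell)}(\xi).\tag{2}$$
Hence the moments $\lambda_i$ of $\lambda$ vanish for odd $i<\ell$. Also $|\lambda_i|\le s_0^i$ for all $i$.

Let $\tau=s_0/\sqrt d$ and $\gamma=N(0,\tau^2I_d)$. With $\mathrm{He}_i$ the monic probabilists' Hermite polynomials, set
$$\Psi=d^{\,j}\,\mathrm{He}_q-\sum_{i=0}^{q-1}\frac{\lambda_i}{i!\,\tau^i}\,\mathrm{He}_i .$$
Only even $i\le2j$ contribute to the sum, and for these $|\lambda_i|/\tau^i\le d^{\,j}$. So $\Psi$ is even, and for some constant $A_j\ge1$,
$$\Psi\ge d^{\,j}\Big(\mathrm{He}_q-\sum_{i<q}|\mathrm{He}_i|\Big)\ge-A_jd^{\,j}.$$
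For a unit vector $u$ and $0<\epsilon\le d^{-j}/(2A_j)$, define
$$\mu_u=\big(1+\epsilon\,\Psi(u^\top\theta/\tau)\big)\,\gamma(d\theta)+\epsilon\,\mathrm{Law}(g+su),\qquad(g,s)\sim\gamma\otimes\lambda .$$

**Lemma 6 (Properties of the Population).** *Let $d\ge\log T$.*

*(a) $\mu_u$ is a probability measure with $\mu_u\ge\gamma/2$ and mean zero. It satisfies $\mathbb E_{\mu_u}\|\theta\|^2\le C_j$ and $\mu_u(\|\theta\|>1/2)\le C_jT^{-2}$.*

*(b) For all $y\in\mathcal B_d$, we have $\mathbb E_{\mu_u}h(\theta^\top(u-y))\ge c_j\epsilon\,(1-u^\top y)^\ell$.*

*Proof.* (a) The Gaussian mean of $\Psi$ is $-\lambda_0=-1$, so the total mass is $1$. The bound on $\epsilon$ gives $\mu_u\ge\gamma/2$. The first part of $\mu_u$ is symmetric and $\lambda_1=0$, so the mean is zero.

The factor $1+\epsilon\Psi$ has $L^2(\gamma)$ norm at most $C_j$. Moreover $\mathbb E\|g\|^4\le1$ and
$$\gamma(\|g\|>1/4)\le\Pr(\chi^2_d>625d)\le e^{-4d}\le T^{-4}.$$
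Cauchy–Schwarz and $|s|\le1/100$ give the last two claims.

(b) The symmetric part contributes zero because $h$ is odd. The other part contributes $\epsilon\int f\,d\lambda$, where
$$f(s)=\mathbb E\,h\big(s(1-u^\top y)+g^\top(u-y)\big)$$
is odd. Apply (2) and then (1). □

### A.2 Key Lemmas for Thm. 1

A *choice protocol* has $B$ steps. Each step presents a finite list of points of $\mathcal B_d$, determined by the earlier outcomes. One entry $x$ is chosen with probability proportional to $e^{\theta^\top x}$. A batch of $B$ duels is such a protocol. So is a top-$B$ ranking, padded with one-point lists if necessary.

Let $P_\theta(o)$ be the probability of the outcome sequence $o$, and expand
$$P_{\theta+su}(o)/P_\theta(o)=\sum_{i\ge0}s^iL_i(\theta,u,o).$$
In this subsection, $u$ is uniform on $\{\pm d^{-1/2}\}^d$.

**Lemma 7 (Likelihood Coefficients).** *The series converges absolutely for $|s|<\log2$, uniformly in $\theta$. If $B\le d$, then for every $\theta\in\mathbb R^d$ and $i\ge1$,*
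$$\big(\mathbb E_u\mathbb E_{o\sim P_\theta}L_i^2\big)^{1/2}\le50^i\min\{1,2iB/d\}^{i/2}.$$

*Proof.* **One step.** Let $p_x$ be the choice probabilities at step $b$ under $\theta$, and let $x_b$ be the chosen entry. The likelihood ratio of this step is
$$\frac{e^{su^\top x_b}}{\sum_xp_xe^{su^\top x}}=1+\sum_{n\ge1}s^n\xi_{b,n}.$$
Its conditional mean under $P_\theta$ is $1$. Hence each $\xi_{b,n}$ has mean zero given $u$ and the earlier outcomes.

Expand the reciprocal of the denominator as a geometric series. This writes $\xi_{b,n}$ as a linear combination of products of $n$ forms $u^\top x$ with $\|x\|\le1$. The coefficients do not depend on $u$, and their absolute values sum to at most $a_n$, where
$$\sum_{n\ge0}a_ns^n=\frac{e^s}{2-e^s}.$$
This proves the convergence claim. By convexity, $\sum_{n\ge1}a_nr^n\le4r$ for $0\le r\le1/4$.

**Multiplication by a linear form.** We use hypercontractivity: a polynomial $f$ of degree at most $i$ on the cube satisfies $\|f\|_p\le(p-1)^{i/2}\|f\|_2$ for $p\ge2$ (O'Donnell, 2014, Thm. 9.21). With Hölder's inequality, it gives
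$$\|f\cdot u^\top x\|_2\le\|f\|_{2+2/i}\,\|u^\top x\|_{2i+2}\le e\sqrt{(2i+1)/d}\,\|f\|_2 .$$
Also $|u^\top x|\le1$. So the multiplication increases the $L^2(u)$ norm by a factor of at most $\eta=\min\{1,5\sqrt{i/d}\}$.

**Induction over steps.** Let $L^{(b)}_l$ be the coefficient of $s^l$ in the likelihood ratio of the first $b$ steps. Then
$$L_l^{(b)}=L_l^{(b-1)}+\sum_{n=1}^lL^{(b-1)}_{l-n}\,\xi_{b,n}.$$
The two terms on the right are orthogonal in $L^2(u,o)$. For $l\le i$, applying the multiplication bound at each fixed $o$ gives
$$\|L^{(b-1)}_{l-n}\xi_{b,n}\|_2\le a_n\eta^n\|L^{(b-1)}_{l-n}\|_2.$$
Therefore $M_b=\max_{0\le l\le i}(r/\eta)^l\|L_l^{(b)}\|_2$ satisfies $M_0=1$ and $M_b^2\le(1+16r^2)M_{b-1}^2$.

Take $r=\frac14\sqrt{i/(B+i)}$. Then $M_B^2\le e^i$, so
$$\|L_i\|_2^2\le\big(16e\,\eta^2(B+i)/i\big)^i.$$
Considering $i\le d$ and $i>d$ separately, and using $B\le d$, gives $\eta^2(B+i)/i\le50\min\{1,(B+i)/d\}$. Finally, $B+i\le2iB$ and $800e<50^2$. □

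**Lemma 8 (Information per Round).** *Let $B\le d$. Let $\bar P_0$ and $\bar P_u$ be the outcome laws of a choice protocol when $\theta\sim\gamma$ and $\theta\sim\mu_u$, respectively. Then*
$$\mathbb E_u\,\mathrm{KL}(\bar P_0\|\bar P_u)\le C_j\,\epsilon^2(B/d)^{2j+2}.$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E_g\big[\mathrm{He}_i(u^\top g/\tau)P_g(o)\big]=\tau^ii!\;\mathbb E_g\big[P_g(o)L_i(g,u,o)\big].$$
The terms of order below $q$ therefore cancel between the two parts of $\mu_u$, leaving
$$\bar P_u(o)-\bar P_0(o)=\epsilon\,\mathbb E_g[P_g(o)D],\qquad D=d^{\,j}\tau^qq!\,L_q+\sum_{i\ge q}\lambda_iL_i .$$
We have $d^{\,j}\tau^q\le1$ and $|\lambda_i|\le100^{-i}$. For every $g$, Lem. 7 bounds the $L^2(u,o)$ norm of $D$ by
$$q!\,50^q(2qB/d)^{q/2}+\sum_{i\ge q}2^{-i}(2iB/d)^{q/2}\le C_j(B/d)^{q/2}.$$
Using $\mathrm{KL}\le\chi^2$, then $\bar P_u\ge\bar P_0/2$ and Cauchy–Schwarz,
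$$\mathrm{KL}(\bar P_0\|\bar P_u)\le\sum_o\frac{(\bar P_u(o)-\bar P_0(o))^2}{\bar P_u(o)}\le2\epsilon^2\,\mathbb E_g\sum_oP_g(o)D^2 .$$
Now average over $u$. □

### A.3 Regret Analysis: Proof of Thm. 1

Let $T_0=\lfloor T/2\rfloor$ and
$$\epsilon=c\min\{d^{-j},(d/B)^{j+1}/\sqrt T\},$$
where $c>0$ is small and depends only on $j$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and draw $\theta_1,\dots,\theta_{T_0}$ independently from $\mu_u$. With $\Theta=\sum_{t\le T_0}\theta_t$, put
$$\theta_t=\frac{u/2-\Theta}{T-T_0}\qquad(t>T_0).$$
The utility vectors sum to $u/2$, so $x^*=u$.

**First phase.** Compare the law of $u$ and the first $T_0$ rounds with a null law in which $\theta_t\sim\gamma$ independently of $u$. By the chain rule and Lem. 8, the divergence $\mathrm{KL}(\text{null}\,\|\,\text{actual})$ is at most $1/10$ when $c$ is small. Any bound up to $1/8$ gives total variation at most $1/4$, by Pinsker's inequality.

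Let $\bar y=T_0^{-1}\sum_{t\le T_0}|S_t|^{-1}\sum_{y\in S_t}y$. The variable $u^\top\bar y\in[-1,1]$ has mean zero under the null, so its actual mean is at most $1/2$. Given $u$ and the past, $S_t$ is independent of $\theta_t$. Lem. 6(b) and Jensen's inequality thus bound the expected regret of this phase below by $c_j\epsilon T_02^{-\ell}$.

**Second phase.** Since $|h(a)|\le|a|/4$, the regret of this phase is at least $-\|u/2-\Theta\|/2$. By Lem. 6(a), its expectation is at least $-C_j\sqrt T$.

**Feasibility.** If $\|\theta_t\|\le1/2$ for all $t\le T_0$, the whole sequence lies in $\mathcal B_d$. Otherwise, replace the sequence by $u,\dots,u$. This happens with probability at most $C_j/T$, so it changes the expected regret by at most $C_j$.

The sequence is drawn before play, and its expected regret is at least $c_j\epsilon T-C_j\sqrt T$. Some fixed sequence therefore attains this bound.

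**A finite decision set.** Draw $u_1,\dots,u_K$ independently from the cube, with $K=\lceil C(BT)^3\rceil$, and let $\mathcal D=\{\pm u_i\}$. A batch is specified by $2B$ signed indices. Fix these and condition on the vectors involved.

For the other indices $i$, average $\mathrm{KL}(\bar P_0\|\bar P_{\pm u_i})$ over the sign. These averages are independent, their means obey Lem. 8, and they lie in $[0,1]$ because $\bar P_u\ge\bar P_0/2$. For large $C$,
$$\frac{2B}K\le\frac1{100T}\qquad\text{and}\qquad(2K)^{2B}\exp\Big(-\frac{2K}{(100T)^2}\Big)<1.$$
By Hoeffding's inequality and a union bound, some realization has the following property. For every batch, Lem. 8 holds up to an additive $1/(50T)$ when $u$ is uniform on the $2K$ signed vectors.

Use this mean-zero prior in the argument above. The total divergence is at most $1/10+1/100<1/8$, and nothing else changes. □

### A.4 Proofs of Cor. 2 and Rem. 2

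*Proof of Cor. 2.* Fix $j$, put $b=2j+2(1-\beta)(j+1)$ and $T=\lceil d^b\rceil$, and let $d\to\infty$. Both terms of the minimum in Thm. 1 are at least $d^{b-j-o(1)}$, and $b-j>b/2$. A bound $\tilde O(d^AT^\alpha)$ therefore requires $A+\alpha b\ge b-j$. Divide by $b$ and let $j\to\infty$, noting that $j/b\to1/(4-2\beta)$. □

*Proof of Rem. 2.* Use the population $\theta=su$ with $s\sim\lambda$, and the null $\theta=0$. Lem. 6(b) holds with $\epsilon=1$, by the same proof. By (2), a duel with difference $w$ has win probability $1/2+O_j(|u^\top w|^\ell)$, and this lies in $[1/4,3/4]$. The average divergence per round is therefore $O_j(d^{-\ell})$. The argument of App. A.3 gives regret $\Omega_j(T)$ at $T=\lfloor c_jd^\ell\rfloor$ for large $d$. Since $\ell$ can be arbitrarily large, the exponent is $1$. □

## B Appendix for Sec. 4

### B.1 From Optimistic Estimates to Regret

Let $\mathcal X\subseteq\mathcal D$ be a smallest $1/T$-net, so that $\log|\mathcal X|=\tilde O(H)$. For a distribution $p$ on $\mathcal X$, let $\nu$ be the law of $x-y$ under $p\otimes p$. An *experiment* is a random choice of one batch. Its *record* consists of the randomness used and the feedback.

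**Lemma 9 (Reduction).** *Suppose that for every $p$ there are an experiment and real functions $\hat U(z)$ of its record, for $z\in\operatorname{supp}\nu$, with the following properties.*

*(a) A uniformly chosen point of the batch has law within total variation $\rho$ of $p$.*

*(b) For every $\theta\in\mathcal B_d$, the bias $\mathbb E_\theta\hat U(z)-h(\theta^\top z)$ is at least $-\rho$ at every $z$, and its $\nu$-average is at most $\rho$.*

*(c) $\mathbb E_{z\sim\nu}\sup_{\theta\in\mathcal B_d}\mathbb E_\theta\hat U(z)^2\le V$.*

*Then some learner has $\mathbb E\,\mathrm{Reg}_T(x)\le3\rho T+2\sqrt{VT\log|\mathcal X|}+2$ for all utility sequences and all $x\in\mathcal D$.*

*Proof.* Rounding $x$ to $\mathcal X$ costs at most $1/4$. Rounding the $\theta_t$ to a sufficiently fine finite net changes any learner's expected regret by at most $1$, because the duel probabilities and regret terms are Lipschitz. The adversary now has finitely many choices. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary prior on the comparator $X$ and the sequence.

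In round $t$, condition on the history and let $p$ be the posterior of $X$. Run the experiment for $p$, and call its record $O$. Draw $Y\sim p$ and $Z'\sim\nu$ independently of everything else, and put $Z=X-Y\sim\nu$. By (a) and (b), the expected regret of the round is at most
$$\rho+\mathbb E\,h(\theta_t^\top Z)\le2\rho+\mathbb E\,\hat U(Z).$$
Since $\nu$ is symmetric and $h$ is odd, (b) also gives $\mathbb E\,\hat U(Z')\le\rho$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of $(Z,O)$ and $(Z',O)$. Then
$$\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le\mathrm{KL}(\mathbb P\|\mathbb P')=I(Z;O)\le I(X;O).$$
By (c), $\int\hat U^2(\sqrt{d\mathbb P}+\sqrt{d\mathbb P'})^2\le4V$. Cauchy–Schwarz now gives
$$\mathbb E\,\hat U(Z)-\mathbb E\,\hat U(Z')\le2\sqrt{V\,I(X;O)}.$$
By the chain rule, the expected information terms sum over $t$ to at most $\log|\mathcal X|$. A second application of Cauchy–Schwarz finishes the proof. □

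We next control the variance of linear estimates while keeping the marginal law of the actions equal to $p$. The proof is the optimal-design argument of Kiefer & Wolfowitz (1960) with capped weights.

**Lemma 10 (Capped Designs).** *Let $J=\lceil\log_2T\rceil$. For $l=1,\dots,J$ there are distributions $\nu_l\le2^l\nu$, real kernels $\Gamma_l$, and disjoint sets $A_l$ with $\nu(A_l)\le2^{1-l}$. The sets cover all but $1/T$ of the mass of $\nu$. For $z\in A_l$ and all $\theta$,*
$$\mathbb E_{w\sim\nu_l}\big[\Gamma_l(z,w)\,\theta^\top w\big]=\theta^\top z,\qquad\mathbb E_{w\sim\nu_l}\Gamma_l(z,w)^2\le d.$$

*Proof.* Work in the span of $\operatorname{supp}\nu$; the claim is trivial if this span is zero. Among distributions bounded by $2^l\nu$, let $\nu_l$ maximize $\log\det\Sigma_l$, where $\Sigma_l=\mathbb E_{\nu_l}ww^\top$. Call $z\in\operatorname{supp}\nu$ *saturated* if $\nu_l(z)=2^l\nu(z)$. The saturated points have $\nu$-mass at most $2^{-l}$.

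If $z$ is not saturated, mass can be moved to it from any $w\in\operatorname{supp}\nu_l$. Optimality then gives $z^\top\Sigma_l^{-1}z\le w^\top\Sigma_l^{-1}w$. Averaging over $w\sim\nu_l$ gives $z^\top\Sigma_l^{-1}z\le d$.

Take $\Gamma_l(z,w)=z^\top\Sigma_l^{-1}w$, and let $A_l$ consist of the points whose first unsaturated level is $l$. □

**Sampling a level.** Put $\omega_l=2^{-l}/J$ for $1\le l\le J$, and $\omega_0=1-\sum_{l\ge1}\omega_l>0$. Since $\sum_{l\ge1}\omega_l\nu_l\le\nu$, there is a distribution $\nu_0$ with $\sum_{l\ge0}\omega_l\nu_l=\nu$. Every experiment below first draws a level $\Lambda\sim\omega$.

To *query* $w\in\operatorname{supp}\nu$ means to play a pair from $p\otimes p$ conditioned on $x-y=w$. If $w\sim\nu_\Lambda$ or $w\sim\nu$, this pair has marginal law $p\otimes p$. Unused places in a batch are filled from $p\otimes p$.

Suppose that at each level $l\ge1$ we have statistics $\hat U_l(z)$, for $z\in A_l$, with second moment at most $V_0$. Define
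$$\hat U(z)=\frac{\mathbf 1\{\Lambda=l\}}{\omega_l}\,\hat U_l(z)\quad(z\in A_l),\qquad\hat U(z)=\tfrac12\quad\Big(z\notin\bigcup_lA_l\Big).\tag{3}$$
On $A_l$ the mean is that of $\hat U_l$. Uncovered points have nonnegative bias and add at most $1/T$ to the average bias. Condition (c) holds with
$$V=1+\sum_{l\ge1}\nu(A_l)V_0/\omega_l\le1+2J^2V_0.$$

### B.2 Key Lemmas for Thm. 3

The partial fraction expansion of $\tanh$ reads
$$h(a)=\sum_{n\ge1\text{ odd}}\frac{2a}{a^2+\pi^2n^2}=\sum_{n\ge1\text{ odd}}\frac2{\pi n}\,\mathrm{Im}\,R(a/n).\tag{4}$$
For $|a|\le2$, the terms with $n>T$ total at most $1/T$ in absolute value. Let $\mathcal F$ consist of the functions $1$, $a$, and $R(\pm a/n)$ for integers $n\ge1$.

**Lemma 11 (Approximation on Average).** *For each $N\ge1$ there is a real kernel $K$ with $\mathbb E_{w\sim\nu}K(z,w)^2\le N$ for all $z\in\operatorname{supp}\nu$, such that $v(z,\theta)=\mathbb E_{w\sim\nu}[K(z,w)R(\theta^\top w)]$ satisfies*
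$$\mathbb E_{z\sim\nu}|v(z,\theta)-R(\theta^\top z)|^2\le3/N\qquad\text{for all }\theta\in\mathcal B_d.$$

*Proof.* Let $\phi(z)=\bigoplus_{i\ge0}(z/3)^{\otimes i}$ and $\psi=\bigoplus_{i\ge0}(3\mathrm i\theta/\pi)^{\otimes i}$. For $\|z\|\le2$, geometric series give
$$R(\theta^\top z)=\phi(z)^\top\psi,\qquad\|\phi(z)\|^2\le9/5,\qquad\|\psi\|^2\le(1-9/\pi^2)^{-1}<12.$$
Put $M=\mathbb E_\nu\phi\phi^\top$ and $K(z,w)=\phi(z)^\top(M+I/N)^{-1}\phi(w)$. The operator $M(M+I/N)^{-2}$ has norm at most $N/4$, which gives the bound on $K$. Furthermore,
$$R(\theta^\top z)-v(z,\theta)=N^{-1}\phi(z)^\top(M+I/N)^{-1}\psi.$$
The same operator bound shows that its mean square is at most $\|\psi\|^2/(4N)$. □

**Lemma 12 (Pointwise Upper Bound).** *For real $|a|\le2$ and $v\in\mathbb C$, let $Q=1-\mathrm ia/\pi$ and*
$$\Phi(a,v)=\mathrm{Im}(2v-Qv^2)+|1-Qv|^2.$$
*Then $0\le\Phi(a,v)-\mathrm{Im}\,R(a)\le3|v-R(a)|^2$.*

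*Proof.* We have $R(a)=1/Q=2v-Qv^2+(1-Qv)^2/Q$ and $1\le|Q|^2\le3/2$. So the difference lies between $0$ and $2|1-Qv|^2=2|Q|^2|v-R(a)|^2$. □

The next lemma uses the standard power-series estimator, which Aiyer & Shao (2026) apply to $f(a)=a$.

**Lemma 13 (Repeated Duels).** *For $f\in\mathcal F$, repeating a duel with difference $w$ a total of $r=\lceil C\log T\rceil$ times yields an estimate of $f(\theta^\top w)$ with bias at most $T^{-3}$ in modulus and second absolute moment at most $C$.*

*Proof.* Code the outcomes as $o_i=\pm1$. Their mean is $t=\tanh(\theta^\top w/2)$, and $|t|<0.77$. Write $f(2\operatorname{artanh}t)=\sum_ib_it^i$.

We claim that $\sum_i|b_i|^2\le5$. This is immediate for $f=1$. For $f(a)=a$, we have $b_i=2/i$ at odd $i$ and $b_i=0$ otherwise. In the remaining cases, $2\operatorname{artanh}$ maps the unit disc into the strip $|\mathrm{Im}\,a|<\pi/2$, where $|f|\le2$, and Parseval's identity gives the claim.

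The estimate $\sum_{i=0}^rb_i\,o_1\cdots o_i$ has bias $O(0.77^r)$. Its second absolute moment is
$$\sum_{i,i'\le r}b_i\overline{b_{i'}}\,t^{|i-i'|}\le5\,\frac{1+|t|}{1-|t|}.\qquad\square$$

**Lemma 14 (Two Duels).** *Let $\mathcal D$ be convex, $w_1,\dots,w_4\in\mathcal D-\mathcal D$, and $f_1,\dots,f_4\in\mathcal F$. A random batch of two duels yields an estimate of $\prod_if_i(\theta^\top w_i)$ with modulus $\tilde O(1)$ and bias $\tilde O(T^{-3})$, uniformly over $\theta\in\mathcal B_d$.*

*Proof.* Call a function of $\theta$ *$b$-readable* if it has such an estimate from $b$ duels. We apply the following two rules a bounded number of times.

*Averaging.* A linear combination or integral of uniformly $b$-readable functions with total weight $\tilde O(1)$ is $b$-readable. To see this, sample one term in proportion to its absolute weight.

*Differentiation.* Suppose $F_t(\theta)$ is holomorphic in $t$ and bounded by $C$ on $|t|\le3/2$, and is uniformly $b$-readable for $t\in[-1,1]$. Then its $t$-derivatives of order at most $3$ at any point of $[-1,1]$ are $b$-readable.

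Indeed, the Taylor polynomial of degree $n=\lceil C\log T\rceil$ approximates $F$ and these derivatives within $T^{-3}$ on $[-1,1]$. Markov's inequality states that $\|P'\|_\infty\le n^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $n$. So the derivative functional has norm at most $n^6$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure of total variation at most $n^6$. The averaging rule then applies.

The set $\mathcal D-\mathcal D$ is convex and symmetric, so it contains every difference used below. For $w$ in this set, write $a=\theta^\top w$. Both $h$ and $R$ are holomorphic and bounded on the disc of radius $3$.

1. The function $h(a)$ is $1$-readable. So is $a=4\,\partial_th(ta)|_{t=0}$.
2. Möbius inversion of (4), in which the double series converges absolutely, gives
$$\tfrac2\pi\,\mathrm{Im}\,R(a)=\sum_{n\text{ odd}}\frac{\mu(n)}n\,h(a/n),$$
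where $\mu$ is the Möbius function. Truncating at $n\le T^3$ leaves weight $O(\log T)$ and error $O(T^{-3})$. Hence $\mathrm{Im}\,R(a)$ is $1$-readable.
3. We have $\mathrm{Re}\,R(a)=1-(a/\pi)\,\mathrm{Im}\,R(a)$. Multiplying two independent estimates shows that $R(a)$ is $2$-readable.
4. It follows that $R(a)^4=\frac16\partial_t^3[t^3R(ta)]_{t=1}$ is $2$-readable.
5. Feynman's identity states that $\prod_{i=1}^4Q_i^{-1}=\mathbb E(\sum_i\zeta_iQ_i)^{-4}$ when all $\mathrm{Re}\,Q_i>0$ and $\zeta$ is uniform on the probability simplex. Hence
$$\prod_{i=1}^4R(\theta^\top w_i)=\mathbb E\,R\Big(\theta^\top\sum_i\zeta_iw_i\Big)^4$$
is $2$-readable.

Replacing $w_i$ by $0$ or $\pm w_i/n$ produces the factor $1$ or $R(\pm\theta^\top w_i/n)$. Replacing it by $tw_i$ and differentiating at $t=0$ produces $\mathrm i\theta^\top w_i/\pi$. □

### B.3 Regret Analysis: Proof of Thm. 3

All three bounds are trivial if $d>T$, so assume $d\le T$.

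**The estimate for (i) and (ii).** For $1\le N\le T$, define
$$U(z,\theta)=\sum_{n\le T,\ n\text{ odd}}\frac2{\pi n}\,\Phi\big(\theta^\top z/n,\ v(z,\theta/n)\big).$$
By (4) and Lems. 11 and 12, for every $\theta\in\mathcal B_d$,
$$U(z,\theta)\ge h(\theta^\top z)-1/T\ \text{ for all }z,\qquad\mathbb E_{z\sim\nu}\big[U(z,\theta)-h(\theta^\top z)\big]=\tilde O(1/N).\tag{5}$$

The polynomial $\Phi$ has degree at most two in $a$, and total degree at most two in $(v,\bar v)$. Thus $U$ is a combination of such monomials. Their coefficients do not depend on $z$ or $\theta$, and have total modulus $O(\log T)$.

Fix $z\in A_l$. Represent each factor $a$ by Lem. 10, and each factor $v$ or $\bar v$ by Lem. 11, using $\overline{R(a)}=R(-a)$. Each monomial then equals
$$\mathbb E_W\Big[\kappa(z,W)\prod_{i=1}^4f_i(\theta^\top w_i)\Big],\qquad W=(w_1,\dots,w_4)\sim\nu_l\otimes\nu_l\otimes\nu\otimes\nu .$$
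Here the $f_i\in\mathcal F$ do not depend on $z$. The kernel $\kappa$ is a product of at most two factors $\Gamma_l/n$ and at most two factors $K$, evaluated at independent points. Hence $\mathbb E_W\kappa(z,W)^2\le d^2N^2$.

At level $l$, sample a monomial in proportion to the modulus of its coefficient, and sample $W$. Estimate $\prod_if_i(\theta^\top w_i)$, either by multiplying four independent estimates from Lem. 13 or by using Lem. 14. Multiply the result by $\kappa(z,W)$ and by the coefficient divided by its sampling probability. Let $\hat U_l(z)$ be the real part. Then
$$\big|\mathbb E_\theta\hat U_l(z)-U(z,\theta)\big|=\tilde O(dNT^{-3})=\tilde O(1/T),\qquad\mathbb E_\theta\hat U_l(z)^2=\tilde O(d^2N^2).\tag{6}$$

**Part (i).** At every level, including level $0$, query each of $w_1,\dots,w_4$ a total of $r$ times, and use Lem. 13. This takes $4r=O(\log T)$ duels, and every played point has law $p$. By (3), (5) and (6), Lem. 9 applies with $\rho=\tilde O(1/N)$ and $V=\tilde O(d^2N^2)$. The regret is
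$$\tilde O\big(T/N+dN\sqrt{TH}\big).$$
Take $N=(T/(d^2H))^{1/4}$. If this is less than $1$, the claimed bound is trivial.

**Part (ii).** The duels of Lem. 14 need not have marginal law $p$. We therefore run them only with probability $1/N$, and in that case multiply $\hat U_l$ by $N$. Otherwise, and always at level $0$, we play pairs from $p\otimes p$ and set $\hat U_l=0$.

The means are unchanged, and the played law is within total variation $1/N$ of $p$. Lem. 9 applies with $\rho=\tilde O(1/N)$ and $V=\tilde O(d^2N^3)$. Since $H\le d$, the regret is
$$\tilde O\big(T/N+(dN)^{3/2}\sqrt T\big).$$
Take $N=(T/d^3)^{1/5}$. Again the bound is trivial if $N<1$.

**Part (iii).** At level $l$, draw $n=\lceil C\log T\rceil$ groups of $\lceil Cd\rceil$ independent differences from $\nu_l$, and query each difference $r$ times. This takes $O(d\log^2T)$ duels, and every played point has law $p$.

For $z\in A_l$, let $\hat a_i$ be the average over group $i$ of $\Gamma_l(z,w)$ times the estimate of $\theta^\top w$ from Lem. 13. The $\hat a_i$ are independent, and have variance at most $1$ when $C$ is large. Their common mean $a'$ satisfies $|a'-\theta^\top z|\le\sqrt d\,T^{-3}\le T^{-2}$. In particular, $|a'|\le9/4$ and $\mathbb E\hat a_i^2\le7$.

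Write $h(a)=\sum_ih_ia^i$. Cauchy's estimate gives $|h_i|\le C3^{-i}$. The statistic
$$\hat U_l(z)=\sum_{i\le n}h_i\,\hat a_1\cdots\hat a_i$$
has $L^2$ norm at most $C\sum_i(\sqrt7/3)^i=O(1)$. Its mean is $h(a')+O((3/4)^n)=h(\theta^\top z)+O(1/T)$. By (3), Lem. 9 applies with $\rho=O(1/T)$ and $V=\tilde O(1)$, which gives regret $\tilde O(\sqrt{dT})$. □
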